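# The optimal convergence rate of adaptive random-walk Metropolis for Weibull-type targets

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how fast random-walk Metropolis can converge when its Gaussian proposal covariance is adapted arbitrarily, with eigenvalues in $[\lambda_*,\lambda^*]$ and $0<\lambda_*<\lambda^*$. The target potential grows like $|x|^m$, $0<m<1$, and satisfies a regularity condition in the tails. Brown and Rosenthal bounded the error of every adaptation plan from below by a multiple of $\exp(-ct^{m/(2-m)})$. We find the exact asymptotic constant $c$, in total variation and for weak convergence, and construct a plan attaining it. No fixed covariance attains it: the best non-adaptive bound of this form needs more iterations by an explicit factor between $e$ and $4$. The optimal plan uses the current marginal density and almost surely adapts only finitely often. For plans that settle on a nonrandom covariance uniformly in the current state, we find the exact settling rate at which the advantage disappears.

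## 1 Introduction

Let $\pi$ be a probability measure on $\mathbb R^d$ with density proportional to $e^{-U}$. Adaptive random-walk Metropolis [9, 13] approximates $\pi$ by a process $(\Gamma_t,X_t)$ in which the proposal covariance $\Gamma_t$ is chosen using the past. Convergence proofs usually treat adaptation as a perturbation of a Markov chain [1, 5, 13]. They therefore do not say whether adaptation can converge faster than the best kernel available to it.

Brown and Rosenthal [5] made this question quantitative by bounding the infimum of the error over all adaptation plans. For $U$ of order $|x|^m$ and bounded covariances, their lower bound is a multiple of $\exp(-ct^a)$, where $a=m/(2-m)$ and $c$ is unspecified. Their upper bound, for rapidly diminishing adaptation, has $t^{a(1-a)}$ in the exponent. For a fixed kernel, upper bounds with the power $t^a$ go back to Douc, Fort, Moulines and Soulier [7]. Any benefit of adaptation must therefore appear in the constant.

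This paper determines that constant when $U^{2/m-2}|\nabla U|^2$ has a positive limit at infinity (Assumption 1). For an explicit multiple $\ell(t)$ of $t^a$ and an explicit $\rho<1$ depending only on $m$, we prove the following.

1. The least error over all plans is $\exp\{-(1+o(1))\ell(t)\}$, and a single plan achieves it.
2. With a fixed covariance, the supremum of the constants $r$ for which the error is $O(e^{-r\ell(t)})$ is $\rho$.
3. Consider plans that settle on a nonrandom covariance at rate $e^{-g\ell(t)}$, in the sense of Definition 4. One of them improves on $\rho$ if and only if $g<\rho$. None is optimal when $g>0$.

The optimal plan can be chosen to satisfy the quantitative diminishing adaptation condition of [5] with every rate function, so that condition cannot strengthen the lower bound. The plan needs the density of $X_t$. It marks the limit of what lower bounds can prove and is not proposed as a practical algorithm.

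The construction rests on one observation. A *signed* mixture of Gaussian densities with nearly equal variances can be a probability density of arbitrarily large variance. An adaptation plan cannot use negative weights on the process. It can, however, use them on the difference between the marginal law and $\pi$, wherever that difference is small relative to $\pi$. There the error evolves under a much faster kernel than any in the family.

Several ingredients come from earlier work. Comparing tails to obtain lower bounds is the method of [5, 10]. Lyapunov methods identifying the power of $t$ are developed for continuous-time processes in [3], and for polynomially ergodic chains in [4]. For the one-dimensional Langevin diffusion, Defaveri, Barkai and Kessler [6] derived a relaxation constant from a large deviation ansatz and WKB asymptotics, and our non-adaptive constant agrees with theirs. Feedback through the current density has been used to accelerate Fokker–Planck equations by changing the drift [2, 12]. Here only the choice among $\pi$-invariant kernels is controlled. Our drift calculation sharpens those of [5, 7, 8], and our contraction argument is a time-dependent version of [11].

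Section 2 fixes notation, and Section 3 proves the lower bounds. Section 4 constructs the plan and proves the upper bounds. Section 5 compares iteration counts on an example, and Section 6 lists what remains open. An excursion estimate is proved in the appendix.

## 2 Preliminaries

Fix $m\in(0,1)$ and put
$$a=\frac m{2-m},\qquad b=\frac1a-1=\frac2m-2,\qquad p=\frac1{1-a}=1+\frac1b .$$

**Assumption 1.** The potential $U:\mathbb R^d\to[1,\infty)$ is $C^2$. For some $J\in(0,\infty)$, as $|x|\to\infty$,
$$U(x)\asymp|x|^m,\qquad \|\nabla^2U(x)\|=O(|x|^{m-2}),\qquad U(x)^b|\nabla U(x)|^2\to J .$$

This assumption is in force throughout. After adding a constant to $U$, the targets of [5, Section 6] satisfy the first two conditions, and $U^b|\nabla U|^2$ is bounded above and below in their tails. Its convergence is our additional requirement. Note that $U$ is Lipschitz.

For an even probability density $q$, the random-walk Metropolis kernel is
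$$\mathcal P_q(x,\cdot)=\delta_x+\int(\delta_{x+z}-\delta_x)\,\alpha(x,x+z)\,q(z)\,dz,\qquad \alpha(x,x')=1\wedge e^{U(x)-U(x')}. \tag{1}$$
It is $\pi$-reversible and affine in $q$. Let $\varphi_\gamma$ be the $N(0,\gamma)$ density and write $\mathcal P_\gamma$ for $\mathcal P_{\varphi_\gamma}$. The parameter set $\mathcal Y$ consists of the symmetric matrices with $\lambda_*I\le\gamma\le\lambda^*I$, where $0<\lambda_*<\lambda^*$.

Fix any initial state $x_0$. An adaptation plan $\mathcal Q$ is a sequence of Borel kernels drawing $\Gamma_{t+1}\in\mathcal Y$ given the history $\mathcal H_t$. The state is then updated by $X_{t+1}\sim\mathcal P_{\Gamma_{t+1}}(X_t,\cdot)$. Let $\mu_t$ be the law of $X_t$ and let $\nu_t=\mu_t-\pi$. Each $\mu_t$ is an atom at $x_0$ plus an absolutely continuous measure.

We write $\|\nu\|_{\rm TV}=|\nu|(\mathbb R^d)/2$, and $\mathcal W$ for the Wasserstein distance with cost $|x-x'|\wedge1$. Thus $\mathcal W(\mu_t,\pi)\le\|\nu_t\|_{\rm TV}$. Also $|\nu_t(f)|\le2M\,\mathcal W(\mu_t,\pi)$ when $|f|\le M$ and $f$ is $M$-Lipschitz.

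The scale of convergence is
$$\ell(t)=(\kappa t/a)^a,\qquad\kappa=\lambda^*J/2 .$$
This function is concave and subadditive, and $\ell'=\kappa\ell^{-b}$. The rates of a plan are
$$r_{\rm TV}=\liminf_{t\to\infty}\frac{-\log\|\nu_t\|_{\rm TV}}{\ell(t)}\ \le\ r_{\mathcal W}=\liminf_{t\to\infty}\frac{-\log\mathcal W(\mu_t,\pi)}{\ell(t)} .$$
Finally, for $\theta\in[0,1]$ define
$$\Psi(\theta)=\Big(p\int_\theta^1[u(1-u)]^{p-1}du\Big)^{1/p},\qquad\rho=\Psi(0).$$
The function $\Psi$ is strictly decreasing, and on $[0,1)$ it satisfies
$$\Psi|\Psi'|^b=\theta(1-\theta),\qquad \Psi(\theta)<1-\theta,\qquad \lim_{\theta\uparrow1}\frac{\Psi(\theta)}{1-\theta}=1. \tag{2}$$

Positive constants $c,c',C$ may change between occurrences. Since $\ell(t+1)-\ell(t)\to0$, for a nonnegative sequence and $R<1$ we have
$$y_{t+1}\le Ry_t+Ce^{-c\ell(t)}\ \text{ for all }t\quad\Longrightarrow\quad y_t=O(e^{-c\ell(t)}). \tag{3}$$

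## 3 Lower bounds on the convergence rate

The first bound holds for all plans.

**Theorem 2.** *As $t\to\infty$,*
$$\inf_{\mathcal Q}\mathcal W(\mu_t,\pi)\ge\exp\{-(1+o(1))\ell(t)\}.$$

The proof needs the exact leading term of the drift. If $q$ has covariance $\Sigma$, define its *speed* at $x$ by
$$\sigma_q(x)=\frac{U(x)^b\,\nabla U(x)^T\Sigma\,\nabla U(x)}{2\kappa}.$$
For $q=\varphi_\gamma$ with $\gamma\in\mathcal Y$, the speed lies between $\lambda_*/\lambda^*-o(1)$ and $1+o(1)$ as $|x|\to\infty$.

**Lemma 3.** *Write $\Delta=U(x')-U(x)$. As $|x|\to\infty$,*
$$\int e^{\theta\Delta}\,\mathcal P_q(x,dx')=1-\kappa U(x)^{-b}\big[\theta(1-\theta)\sigma_q(x)+o(1)\big], \tag{4}$$
*uniformly in each of the following cases:*

*(i) $\theta\in[0,1]$ and $\int|z|^3q(z)\,dz\le\log^2|x|$;*

*(ii) $\theta\in[0,2]$ and $q=\varphi_\gamma$ with $\gamma\in\mathcal Y$.*

*In case (ii), we also have uniformly*
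$$\int\Delta e^{\theta\Delta}\,\mathcal P_q(x,dx')=\kappa U(x)^{-b}\big[(2\theta-1)\sigma_q(x)+o(1)\big]. \tag{5}$$

*Proof.* Put $x'=x+z$. For large $|x|$ and every $z$,
$$|\Delta|\le C(1+|x|)^{m-1}|z|,\qquad|\Delta-\nabla U(x)\cdot z|\le C|x|^{m-2}|z|^2. \tag{6}$$
For $|z|\le|x|/2$ this is Taylor's theorem. Otherwise use $|\Delta|\le C|z|^m\le C|x|^{m-1}|z|\le C|x|^{m-2}|z|^2$. The first bound extends to all $x$ because $U$ is Lipschitz.

Let $z$ have density $q$, and let $v=\nabla U^T\Sigma\nabla U=2\kappa U^{-b}\sigma_q$. By (6) and the symmetry of $q$, each of
$$\mathbb E\Delta,\qquad \mathbb E\Delta^2-v,\qquad \mathbb E\Delta_+^2-v/2,\qquad \mathbb E|\Delta|^3$$
is $O\big(U^{-b}|x|^{-\min(m,1-m)}(1+\mathbb E|z|^3)\big)=o(U^{-b})$.

If $f(0)=0$, then $\int f(\Delta)\mathcal P_q(x,dx')=\mathbb E[f(\Delta)e^{-\Delta_+}]$. For $f(s)=e^{\theta s}-1$ and $f(s)=se^{\theta s}$, expand
$$f(s)e^{-s_+}=f'(0)(s-s_+^2)+\tfrac12f''(0)s^2+\text{remainder}.$$
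The remainder is $O(|s|^3)$ in case (i), where the left side is bounded. It is $O(|s|^3e^{2|s|})$ in case (ii). In both cases its expectation is $o(U^{-b})$. The integral is therefore $\frac12(f''(0)-f'(0))v+o(U^{-b})$, which gives (4) and (5). ∎

We record three consequences. Let $v_t=e^{\beta\ell(t)+\theta U}$ with $\beta\in\mathbb R$ fixed. In either case of the lemma, as $t,|x|\to\infty$,
$$\log\frac{\mathcal P_qv_{t+1}}{v_t}\le\kappa U^{-b}\Big[(1+o(1))\,\beta\Big(\frac U{\ell(t)}\Big)^b-\theta(1-\theta)\sigma_q+o(1)\Big]. \tag{7}$$
For all $t$ and $x$,
$$\mathcal P_qv_{t+1}\le Cv_t. \tag{8}$$
This holds for every $q$ when $\theta\in[0,1]$, since $e^{\theta\Delta-\Delta_+}\le1$, and it holds in case (ii) by (6). Lastly, Jensen's inequality gives
$$\int\alpha(x,x+z)q(z)\,dz\ge\exp\Big\{-C(1+|x|)^{m-1}\int|z|q(z)\,dz\Big\}. \tag{9}$$

*Proof of Theorem 2.* Fix $1<\theta<w_0<w_1<2$. Choose $\epsilon\in(0,1)$ with $\epsilon w_0<(\theta-1)(w_1-w_0)$, and set
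$$V_t=e^{(1-\epsilon)U}+v_t,\qquad v_t=e^{\theta U-(\theta-1+\epsilon)w_0\ell(t)}.$$
Let $t$ and $|x|$ be large and let $\gamma\in\mathcal Y$. By (4), $\mathcal P_\gamma e^{(1-\epsilon)U}\le(1-cU^{-b})e^{(1-\epsilon)U}$.

If $U\ge\ell(t)$, then (7) gives $\mathcal P_\gamma v_{t+1}\le v_t$, because $(\theta-1+\epsilon)w_0>\theta(\theta-1)$. If $U<\ell(t)$, then $v_t\le e^{-c'U}e^{(1-\epsilon)U}$. By (8), any increase in $v_t$ is then absorbed by the decrease in the first term.

On any fixed ball, $\mathcal P_\gamma V_{t+1}$ is bounded uniformly in $t$. Hence $\mathcal P_\gamma V_{t+1}\le V_t+C$ everywhere for large $t$. Using (8) for the initial steps, we get $\mathbb EV_t(X_t)\le Ct$ for $t\geq 1$, uniformly over plans. Markov's inequality yields
$$\mu_t\big(U\ge w_1\ell(t)\big)\le Ct\,e^{-(w_1+c)\ell(t)}.$$

Since $U$ is Lipschitz, for large $u$ there is a unit ball on which $u+1\le U\le u+C$. Thus $\pi(U\ge u+1)\ge ce^{-u}$. Testing with $(U-w_1\ell(t))_+\wedge1$ gives $\mathcal W(\mu_t,\pi)\ge ce^{-w_1\ell(t)}$ for large $t$, uniformly over plans. As $w_1\in(1,2)$ was arbitrary, the theorem follows. ∎

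The obstruction in Theorem 2 is that the process cannot put enough mass above the level $U=\ell(t)$. A second obstruction appears when adaptation dies out quickly.

**Definition 4.** A plan *settles with exponent* $g>0$ if there are a nonrandom $\gamma\in\mathcal Y$ and a constant $C$ such that, for every $t$,
$$\mathbb E\big[\|\Gamma_{t+1}-\gamma\|\mid X_t\big]\le Ce^{-g\ell(t)}\quad\text{almost surely.}$$

Here $\|\cdot\|$ is the operator norm. A fixed covariance settles with every exponent.

**Theorem 5.** *If a plan settles with exponent $g\in(0,\rho]$, then*
$$r_{\mathcal W}\le\frac g{1-\Psi^{-1}(g)}<1 .$$
*In particular, $r_{\mathcal W}\le\rho$ for every plan that settles with an exponent $g\ge\rho$, and for every fixed covariance.*

*Proof.* Write $\mathcal P=\mathcal P_\gamma$ and $G_t=e^{-g\ell(t)}$.

*Step 1: comparison with the limiting kernel.* Let $\hat\varphi=\varphi_{2\lambda^*I}$ and $\hat{\mathcal P}=\mathcal P_{\hat\varphi}$. For $\gamma'\in\mathcal Y$ we have $\varphi_{\gamma'}\le C\hat\varphi$. The mean value theorem on the convex set $\mathcal Y$ gives $|\varphi_{\gamma'}-\varphi_\gamma|\le C\|\gamma'-\gamma\|\hat\varphi$. By (1),
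$$\nu_{t+1}=\nu_t\mathcal P+\xi_t,\qquad|\xi_t|\le CG_t(\mu_t+\mu_t\hat{\mathcal P}).$$

By (9), all rejection probabilities are at most some $R<1$, so $\mu_t(\{x_0\})\le R^t$. Off $x_0$, both $\mathcal P(x_0,\cdot)$ and $\hat{\mathcal P}(x_0,\cdot)$ are at most $C\pi$. Let $M_t$ be the least constant with $\mu_t\le M_t\pi$ off $x_0$. Invariance of $\pi$ gives $M_{t+1}\le(1+CG_t)M_t+CR^t$, so $M_t$ is bounded. Therefore
$$|\nu_t|\le C\pi\quad\text{and}\quad|\xi_t|\le CG_t\pi\qquad\text{off }x_0. \tag{10}$$

For $|f|\le1$, the function $x\mapsto\int f(x')\alpha(x,x')\varphi_\gamma(x'-x)\,dx'$ is bounded and Lipschitz, uniformly in $f$. Separating accepted and rejected moves gives
$$\|\nu_{t+1}\|_{\rm TV}\le R\|\nu_t\|_{\rm TV}+C\,\mathcal W(\mu_t,\pi)+CG_t .$$
There is nothing to prove if $r_{\mathcal W}\le g$, so assume $r_{\mathcal W}>g$. Then (3) gives $\|\nu_t\|_{\rm TV}\le CG_t$.

*Step 2: excursions from a ball.* Fix $\theta\in(\Psi^{-1}(g),1)$ and $\beta\in(\Psi(\theta),g)$. Let $B$ be a ball containing $x_0$, and let $A=B^c$. Define
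$$F_0=e^{\theta U},\qquad F_{n+1}=\mathcal P(1_AF_n),\qquad z_n=\pi(F_n).$$
Invariance gives $z_{n+1}=\pi(1_AF_n)$, so $z_n-z_{n+1}=\pi(1_BF_n)\ge0$. For $x\in B$ we have $\mathcal P(x,\cdot)\le C\pi$ on $A$, and hence $\sup_BF_n\le Cz_n$.

By Lemma 10, $z_te^{\beta\ell(t)}\to\infty$. From now on, restrict $t$ to the infinitely many times at which this sequence exceeds all its earlier values. For such $t$ and $0\le s\le t$,
$$z_t\le z_{t-s}\le z_te^{\beta[\ell(t)-\ell(t-s)]}\le z_te^{\beta\ell(s)}. \tag{11}$$
In particular, $z_{t-s}/z_t\to1$ for each fixed $s$.

Telescoping $\nu_s(F_{t-s})$ gives, for $k\le t$,
$$\nu_t(F_0)=\nu_k(1_AF_{t-k})+\sum_{s=k}^t\nu_s(1_BF_{t-s})+\sum_{s=k+1}^t\xi_{s-1}(1_AF_{t-s}).$$
By Step 1 and (11), the two sums are bounded in absolute value by $Cz_t\sum_{s\ge k}e^{-(g-\beta)\ell(s)}$. Fix $k\ge2$ so that together they are at most $z_t/4$.

We have $\mu_k\le\delta_{x_0}*(\delta_0+C\hat\varphi)^{*k}$, whose absolutely continuous part has a density with Gaussian decay. So $\mu_k\le\pi/4$ outside some ball $B'\supset B$. Also $\mathcal P(x,\cdot)\ge c\pi$ on $B'$ for all $x\in B$. With $n=t-k$, it follows that
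$$\mu_k(1_{B'\setminus B}F_n)\le C\pi(1_BF_{n+1})=C(z_{n+1}-z_{n+2})=o(z_t).$$
Consequently $\nu_k(1_AF_n)\le-\frac34z_{n+1}+o(z_t)$. For all large $t$ in our sequence we obtain
$$|\nu_t(e^{\theta U})|\ge z_t/3\ge e^{-\beta\ell(t)}. \tag{12}$$

*Step 3: truncation.* Let $0<r<r_{\mathcal W}$ and $u=r\ell(t)$. Test with $e^{\theta(U\wedge u)}$ and bound the remainder by (10):
$$|\nu_t(e^{\theta U})|\le Ce^{\theta u}\,\mathcal W(\mu_t,\pi)+C\pi(e^{\theta U}1_{\{U>u\}})\le e^{-[(1-\theta)r-o(1)]\ell(t)}.$$
The last inequality uses $\int e^{-\epsilon U}dx<\infty$ for every $\epsilon>0$. Comparison with (12) gives $(1-\theta)r\le\beta<g$. Let $r\uparrow r_{\mathcal W}$ and $\theta\downarrow\Psi^{-1}(g)$. The resulting bound is less than one by (2). ∎

## 4 Upper bounds and an optimal adaptation plan

We now show that the constants $1$ and $\rho$ of Section 3 are both attained.

**Theorem 6.**

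*(a) The fixed covariance $\lambda^*I$ has $r_{\rm TV}=r_{\mathcal W}=\rho$.*

*(b) Let $0\le g<\rho$. Let $\tau_t,\eta_t\in(0,1]$ satisfy*
$$\log\tau_t=o(\ell(t)),\qquad\eta_t\to0,\qquad\log\eta_t=-(g+o(1))\ell(t).$$
*There is a plan, depending on $\pi$ and $x_0$, such that*
$$\|\Gamma_{t+1}-\lambda^*I\|\le\lambda^*\tau_t,\qquad\mathbb P(\Gamma_{t+1}\ne\lambda^*I\mid\mathcal H_t)\le3\eta_t$$
*for all $t$, and*
$$r_{\rm TV}\ge\sup_{0<\theta<1}\frac{\Psi(\theta)-g\theta}{1-\theta}>\rho .$$
*When $g=0$, the supremum equals one.*

Taking $g=0$ and using Theorem 2 gives
$$\inf_{\mathcal Q}\|\mu_t-\pi\|_{\rm TV}=\exp\{-(1+o(1))\ell(t)\},$$
and the same holds for $\mathcal W$. Taking $\eta_t=e^{-g\ell(t)}$ with $0<g<\rho$ and using Theorem 5 shows that $g=\rho$ is the exact threshold for an improvement over fixed covariances.

Very little adaptation is needed for optimality. Take $\tau_t=\exp(-t^{a/2})$ and $\eta_t=\epsilon/(6(t+1)^2)$, with $\epsilon\in(0,1)$. With probability at least $1-\epsilon$, the plan uses $\lambda^*I$ at every step. By the Borel–Cantelli lemma, it almost surely does so from some time on. The quantitative diminishing adaptation condition of [5] asks only that its bound hold from some time on with high probability. This plan therefore satisfies it with every rate function.

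The proof uses two lemmas. The first produces wide proposals from a narrow range of variances. Put $\tau_*=\min(1/d,\lambda^*/\lambda_*-1)$. For $0<\tau\le\tau_*$ and $s\in[0,1]$, let
$$\gamma_\tau(s)=\lambda^*(1+\tau s)^{-1}I\in\mathcal Y .$$

**Lemma 7.** *For each $n\ge1$ there is a function $h_{n,\tau}$ on $[0,1]$, with integral one and $\|h_{n,\tau}\|_\infty\le C_n\tau^{-n}$, such that*
$$q_{n,\tau}=\int_0^1h_{n,\tau}(s)\,\varphi_{\gamma_\tau(s)}\,ds$$
*is an even probability density with the following properties.*

1. *Its covariance is at least $\frac{d+2n}{d+1}\lambda^*I$.*
2. *Uniformly in $n$ and $\tau$, we have $q_{n,\tau}\le C$ and $\int|z|^3q_{n,\tau}\,dz\le Cn^{3/2}$.*
3. *For fixed $n$, it is bounded away from zero on compact subsets of $\mathbb R^d\setminus\{0\}$, uniformly in $\tau$.*

*Proof.* Following Rodrigues' formula for the Legendre polynomials, take
$$h_{n,\tau}(s)=c_{n,\tau}\,\tau^{-n}(1+\tau s)^{-d/2}\frac{d^n}{ds^n}\big[s^n(1-s)^n\big].$$
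Write $\zeta=|z|^2/(2\lambda^*)$. Integrating by parts $n$ times gives
$$q_{n,\tau}(z)=c_{n,\tau}(2\pi\lambda^*)^{-d/2}\int_0^1s^n(1-s)^n\,\zeta^ne^{-(1+\tau s)\zeta}\,ds .$$
Choose $c_{n,\tau}>0$ to make this a probability density. For fixed $n$, this constant is bounded above and away from zero. Fubini's theorem gives $\int h_{n,\tau}=1$, and property 3 follows from the display.

The density is a mixture over $s$ of spherically symmetric laws under which $(1+\tau s)\zeta$ is gamma distributed with shape $n+d/2$. This gives the moment bounds, using $\tau\le1/d$ for the covariance. Each component density is at most $Cn^ne^{-n}/\Gamma(n+d/2)$, which is bounded by Stirling's formula. ∎

The second lemma bounds the decay of a signed measure under proposals depending on time and position. These kernels need not preserve $\pi$.

**Lemma 8.** *Let $K_t(x,\cdot)=\mathcal P_{q_{t,x}}(x,\cdot)$ be Borel Markov kernels and let $w_*\ge0$. Suppose that:*

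1. *$\int|z|^3q_{t,x}\,dz\le\log^2|x|$ for all $t$ and all $x$ outside a fixed ball;*
2. *for every ball, the measures $K_t(x,\cdot)$ with $x$ in the ball and $t\ge0$ dominate a common nonzero measure;*
3. *as $t,|x|\to\infty$, the speed $\sigma_{q_{t,x}}(x)$ has lower limit at least one, and it tends to infinity in the region $U(x)\le w_*\ell(t)$.*

*Then, for every $\theta\in(0,1)$,*
$$\|(\delta_{x_0}-\pi)K_0\cdots K_{t-1}\|_{\rm TV}\le\exp\{-[\Psi(\theta)+\theta w_*-o(1)]\,\ell(t)\}.$$

When $w_*=0$, the region in condition 3 is empty.

*Proof. Step 1: a drift function.* Fix $0<\epsilon<\min(\theta,1-\theta)$ and put $\tilde\Psi=(1-\epsilon)(\Psi-\Psi(1-\epsilon))$. By (2),
$$\tilde\Psi(u)|\tilde\Psi'(u)|^b\le(1-\epsilon)u(1-u)\qquad\text{on }[\theta,1-\epsilon].$$
Take a partition $\theta=\theta_1<\dots<\theta_k=1-\epsilon$, and set
$$\beta_i=\tilde\Psi(\theta_i),\qquad w_i=\frac{\beta_i-\beta_{i+1}}{\theta_{i+1}-\theta_i}>0 .$$
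If the partition is fine enough, there are $w_i'>w_i$ with
$$\beta_i(w_i')^b<\theta_i(1-\theta_i),\qquad1\le i<k. \tag{13}$$
If $w_*>0$, add an index $0$ with
$$\theta_0=\epsilon,\qquad w_0=(1-\epsilon)w_*,\qquad w_0'=w_*,\qquad\beta_0=\beta_1+w_0(\theta_1-\theta_0).$$
The largest coefficient $\beta_*=\max_i\beta_i$ tends to $\Psi(\theta)+\theta w_*$ as $\epsilon\to0$.

Let $v_{i,t}=e^{\beta_i\ell(t)+\theta_iU}$ and $V_t=\sum_iv_{i,t}$, and take $t$ and $|x|$ large. If $i=k$, or if $U\le w_i'\ell(t)$, then (7) gives
$$K_tv_{i,t+1}\le(1-cU^{-b})v_{i,t}.$$
For $i=k$ this uses $\beta_k=0$. For $1\le i<k$ it uses (13), and for $i=0$ it uses the divergence of the speed. In the remaining case $U>w_i'\ell(t)$, and
$$v_{i,t}/v_{i+1,t}=e^{-(\theta_{i+1}-\theta_i)(U-w_i\ell(t))}\le e^{-c'U}.$$
Applying (8) to these terms, we obtain $K_tV_{t+1}\le(1-cU^{-b}+Ce^{-c'U})V_t$.

Put $E_t=e^{\beta_*\ell(t)}$. Then $V_t\ge E_te^{\epsilon U}$, and $V_t/E_t$ is bounded on each ball uniformly in $t$. Hence there are $C_0$ and a ball $B$ such that, for all large $t$,
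$$K_tV_{t+1}\le V_t+C_0E_t\ \text{ everywhere},\qquad K_tV_{t+1}\le V_t-(C_0+1)E_t\ \text{ off }B. \tag{14}$$

*Step 2: contraction.* Let $\epsilon_B$ be the mass of the minorizing measure for $B$. Set $\Lambda=(C_0+1)/\epsilon_B$ and $\bar V_t=V_t+\Lambda E_t$. For large $t$ we have $2\Lambda(E_{t+1}-E_t)\le E_t$, and then
$$|K_t(x,\cdot)-K_t(x',\cdot)|(\bar V_{t+1})\le\bar V_t(x)+\bar V_t(x')\qquad\text{for all }x,x'.$$
If either point lies outside $B$, this follows by adding the bounds (14). If both lie in $B$, cancelling the common measure saves at least $2\epsilon_B\Lambda E_t=(2C_0+2)E_t$. This covers the excess $(2C_0+1)E_t$.

For a nonzero signed measure $\nu$ of total mass zero, integrate against $\nu^+(dx)\nu^-(dx')/\nu^+(\mathbb R^d)$. This gives $|\nu K_t|(\bar V_{t+1})\le|\nu|(\bar V_t)$. For the measures in the statement, these weighted norms are finite by (8), since every $\theta_i<1$. They are therefore bounded in $t$. As $\bar V_t\ge E_t$, the total variation is $O(e^{-\beta_*\ell(t)})$. Let $\epsilon\to0$. ∎

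*Proof of Theorem 6.* For (a), apply Lemma 8 with $K_t=\mathcal P_{\lambda^*I}$ and $w_*=0$, and let $\theta\downarrow0$. This gives $r_{\rm TV}\ge\rho$, while Theorem 5 gives $r_{\mathcal W}\le\rho$. For (b), replace $\tau_t$ by $\tau_t\wedge\tau_*$.

*Step 1: the plan.* On $[0,1]$, define measures of total mass one by
$$\omega_{t,0}=(1-\eta_t)\delta_0+\eta_t\,ds,\qquad\omega_{t,n}=h_{n,\tau_t}(s)\,ds\quad(n\ge1).$$
Suppose the plan has been defined up to time $t$, so that $\nu_t$ is determined. Write its absolutely continuous part as $u_t\pi$, where $u_0=-1$ and later versions of $u_t$ are fixed by (16) below.

Let $n_t(x)$ be the largest integer $n$ with
$$1\le n\le\log(1+|x|)\qquad\text{and}\qquad|u_t(x)|\,\|h_{n,\tau_t}\|_\infty\le\eta_t/2 .$$
Set $n_t(x)=0$ if there is no such integer or if $x=x_0$.

Given $X_t=x$, draw $s$ from $\omega_{t,0}$ if $n_t(x)=0$, and otherwise from
$$\frac{\omega_{t,0}+u_t(x)\,\omega_{t,n_t(x)}}{1+u_t(x)} .$$
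Then set $\Gamma_{t+1}=\gamma_{\tau_t}(s)$.

In the second case $|u_t(x)|\le1/2$, because $\|h_{n,\tau_t}\|_\infty\ge1$. The numerator has density between $\eta_t/2$ and $3\eta_t/2$ on $(0,1]$. So the displayed measure is a probability measure, and both stated bounds on $\Gamma_{t+1}$ hold.

*Step 2: evolution of the error.* The joint law of $(X_t,s)$ is
$$\pi(dx)\,\omega_{t,0}(ds)+\nu_t(dx)\,\omega_{t,n_t(x)}(ds).$$
The Metropolis step sends the first term to $\pi$. Since (1) is affine in $q$, we obtain the exact identity
$$\nu_{t+1}=\nu_tK_t,\qquad K_t(x,\cdot)=\mathcal P_{q_{t,x}}(x,\cdot),\qquad q_{t,x}=\int\varphi_{\gamma_{\tau_t}(s)}\,\omega_{t,n_t(x)}(ds). \tag{15}$$

These kernels satisfy Lemma 8 with $w_*=0$. Condition 1 follows from Lemma 7 and $n_t(x)\le\log(1+|x|)$. On a given ball only finitely many orders $n$ occur, so condition 2 holds with a multiple of Lebesgue measure on a second ball at positive distance from it. For condition 3, every $q_{t,x}$ has covariance at least $(1-\eta_t)\lambda^*I$. Thus $r:=r_{\rm TV}$ satisfies $r\ge\rho>g$. Theorem 2 gives $r\le1$.

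*Step 3: improving the rate.* Let $e_t$ be the Lebesgue density of $u_t\pi$, and let $R_t(x)$ be the rejection probability of $K_t$ at $x$. By (15) we may take
$$e_{t+1}(x')=R_t(x')e_t(x')+\int\alpha(x,x')\,q_{t,x}(x'-x)\,\nu_t(dx). \tag{16}$$
By (9), Lemma 7 and the logarithmic bound on $n_t$, we have $R_t\le R<1$ and $q_{t,x}\le C$. Therefore
$$\sup|e_{t+1}|\le R\sup|e_t|+C\|\nu_t\|_{\rm TV}.$$
Now (3) gives $|u_t(x)|\le Ce^{U(x)-r'\ell(t)}$ for every $r'\in(0,r)$, with $C$ depending on $r'$.

Fix $0<w_*<r-g$ and $r'\in(w_*+g,r)$. For each fixed $n$, uniformly on $\{U\le w_*\ell(t)\}$,
$$|u_t|\,\|h_{n,\tau_t}\|_\infty/\eta_t\le e^{-(r'-w_*-g-o(1))\ell(t)}\to0 .$$
Hence $n_t(x)\to\infty$ as $t,|x|\to\infty$ in this region, and by Lemma 7 so does the speed.

Apply Lemma 8 again, to the same kernels, and let $w_*\uparrow r-g$. This gives
$$r\ge\Psi(\theta)+\theta(r-g)\qquad\text{for every }\theta\in(0,1),$$
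which rearranges to the stated bound.

Since $\Psi'(0)=0$, the function $(\Psi(\theta)-g\theta)/(1-\theta)$ has value $\rho$ and derivative $\rho-g>0$ at zero. Its supremum therefore exceeds $\rho$. For $g=0$ the supremum is one, by (2). ∎

## 5 Example: iteration counts for a Weibull-type target

The rates translate directly into numbers of iterations. Let $T(\epsilon)$ be the first time from which the total variation error remains at most $\epsilon$. Write $T_{\rm ad}$ for a plan of Theorem 6(b) with $g=0$, and $T_\gamma$ for the fixed covariance $\gamma$.

**Proposition 9.** *As $\epsilon\to0$, $T_{\rm ad}(\epsilon)\sim(a/\kappa)\log^{1/a}(1/\epsilon)$. For every $\gamma\in\mathcal Y$,*
$$\limsup_{\epsilon\to0}\frac{T_\gamma(\epsilon)}{T_{\rm ad}(\epsilon)}\ge\rho^{-1/a}=\Big(\frac{\Gamma(2p+1)}{2\,\Gamma(p+1)^2}\Big)^{1/(p-1)},$$
*with equality for $\gamma=\lambda^*I$. This factor increases from $e$ to $4$ as $m$ increases from $0$ to $1$.*

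*Proof.* The first claim follows from Theorems 2 and 6. For any plan, the definition of $r_{\rm TV}$ gives
$$\limsup_{\epsilon\to0}\frac{T(\epsilon)}{\ell^{-1}(\log(1/\epsilon))}=r_{\rm TV}^{-1/a}.$$
Theorems 5 and 6(a) then give the comparison, and the beta integral gives the formula for $\rho^{-1/a}$.

Write the logarithm of the factor as $f(p)/(p-1)$, so that $f(1)=0$. By the duplication formula, $f'(p)=\log4+\psi(p+\frac12)-\psi(p+1)$, where $\psi$ is the digamma function. Since $\psi'$ is decreasing, $f'$ increases from $f'(1)=1$ to $\log4$. Its average over $[1,p]$ does the same. ∎

Consider $U(x)=(1+|x|^2)^{m/2}$ in any dimension. Assumption 1 holds with $J=m^2$, so
$$\ell(t)=\big(\tfrac12\lambda^*m(2-m)\,t\big)^{m/(2-m)}.$$
For $m=2/3$, the optimal adaptive exponent is $\frac23\sqrt{\lambda^*t}$ and the best non-adaptive exponent is $\frac23\sqrt{\lambda^*t/3}$. Table 1 gives further values.

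| $m$ | power $a$ | non-adaptive rate $\rho$ | iteration factor $\rho^{-1/a}$ |
|---|---|---|---|
| $1/2$ | $1/3$ | $0.703$ | $2.88$ |
| $2/3$ | $1/2$ | $0.577$ | $3$ |
| $4/5$ | $2/3$ | $0.464$ | $3.16$ |
| $8/9$ | $4/5$ | $0.380$ | $3.35$ |

*Table 1. The gain from optimal adaptation. It does not depend on $d$, $x_0$, or the width of the interval $[\lambda_*,\lambda^*]$.*

## 6 Final discussion

Under Assumption 1, the lower bound of [5] for adaptive random-walk Metropolis can be raised to $\exp\{-(1+o(1))\ell(t)\}$, and no further on the logarithmic scale. The best fixed covariance does not reach this bound. An upper bound that compares the adaptive process with a frozen chain and adds a nonnegative adaptation error therefore cannot reach it either.

Several questions remain open. For $0<g<\rho$, Theorems 5 and 6 place the best rate strictly between $\rho$ and $1$ but do not determine it. Theorem 5 does not cover plans with a random limit, or deterministic schedules that do not settle. When $U^b|\nabla U|^2$ has different limits in different directions, the shape of the covariance may affect the optimal constant. Finally, we do not know whether a plan computed from a single trajectory, without the marginal density, can improve on $\rho$.

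## Supporting technical results

The following estimate was used in Theorem 5. It bounds from below the weighted probability that a stationary chain stays outside a ball.

**Lemma 10.** *Let $\gamma\in\mathcal Y$ and $\theta\in(0,1)$, and let $A$ be the complement of a ball. Put $F_0=e^{\theta U}$ and $F_{n+1}=\mathcal P_\gamma(1_AF_n)$. Then*
$$\pi(F_n)\ge\exp\{-(\Psi(\theta)+o(1))\ell(n)\}.$$

*Proof.* Let $\mathcal Tf=1_A\mathcal P_\gamma(1_Af)$. By reversibility, for $0\le k\le n$,
$$\pi(F_n)\ge\pi(\mathcal T^ne^{\theta U})=\pi\big(\mathcal T^ke^{\theta U}\cdot\mathcal T^{n-k}1\big). \tag{17}$$
Define
$$y(u)=[u(1-u)]^p,\qquad\chi(u)=y(u)^a=[u(1-u)]^{p-1},\qquad S(u)=p\int_0^u\chi .$$
Then $S(1-\theta)=2S(\frac12)-S(\theta)=\Psi(\theta)^p$, and differentiation gives
$$dy=(1-2u)\,dS,\qquad a\,u^2y^{a-1}\,dS=d(S-u\chi). \tag{18}$$
Let $Y(x)=\ell^{-1}(U(x))=(a/\kappa)U(x)^{1+b}$.

*Step 1: a slow descent.* Fix $0\le u_1<u_0\le\frac12$ and $\epsilon>0$. Let $L\to\infty$, let $k=L[S(u_0)-S(u_1)]+O(1)$ be an integer, and set
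$$D_L=\{x:\ y(u_0)+2\epsilon\le Y(x)/L\le y(u_0)+3\epsilon\}.$$
We claim that, uniformly on $D_L$,
$$\mathcal T^ke^{u_1U}\ge\exp\{-\ell(L)[S(u_0)-S(u_1)-u_0\chi(u_0)+o(1)]\}. \tag{19}$$

Define $\theta_j$ by $S(\theta_j)=S(u_0)-(j/k)[S(u_0)-S(u_1)]$ for $0\le j\le k$. Start a tilted chain in $D_L$, whose transition from time $j$ is proportional to $e^{\theta_j\Delta}\mathcal P_\gamma(x,dx')$. By (6), the $i$th absolute moment of $\Delta$ under this transition is $O(U^{-ib/2})$. Taylor's theorem gives
$$Y(x')-Y(x)=\kappa^{-1}U^b\Delta+O\big(U^{b-1}\Delta^2(1+|\Delta|)^b\big).$$
By (4) and (5), the increment of $Y$ has mean $(2\theta_j-1)\sigma+o(1)$ as $|x|\to\infty$, where $\sigma=\sigma_{\varphi_\gamma}(x)$. Its variance is $O(U^b)=O(Y^{1-a})$.

Stop the chain at the first $j$ for which
$$Y(X_j)/L\notin[\,y(\theta_j)+\epsilon,\ y(u_0)+4\epsilon\,].$$
Before stopping, the mean increments lie between $2\theta_j-1-o(1)$ and $o(1)$. By (18),
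$$\sum_{i<j}(2\theta_i-1)=L[y(\theta_j)-y(u_0)]+o(L),$$
uniformly in $j$. The stopped martingale part has variance $O(L^{2-a})=o(L^2)$. By Doob's inequality, the probability of stopping by time $k$ tends to zero.

Let $\Lambda$ be the log-likelihood ratio of the tilted path with respect to the original chain. By (4) and (5), its increments have conditional mean $\kappa U^{-b}[\theta_j^2\sigma+o(1)]$ and conditional variance $O(U^{-b})$. Before stopping,
$$\kappa U^{-b}=\ell'(Y)\le a\,\frac{\ell(L)}L\,(y(\theta_j)+\epsilon)^{a-1}.$$
The variances therefore sum to $O(\ell(L))$. By (18), the means sum to at most $\ell(L)\{[S-u\chi]_{u_1}^{u_0}+o(1)\}$. Chebyshev's inequality shows that, with tilted probability at least $1/2$, the chain is not stopped and
$$\Lambda\le\ell(L)\big\{[S-u\chi]_{u_1}^{u_0}+o(1)\big\}.$$
On this event the path stays in $A$, and $U(X_k)\ge\ell(L)\chi(u_1)$. Integrating $e^{-\Lambda+u_1U(X_k)}$ over the event proves (19).

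*Step 2: combining descents.* Take $L=n/S(1-\theta)$. For large $L$, the set $D_L$ contains a unit ball, since $U$ is Lipschitz. On that ball $U\le\ell(L)(y(u_0)+3\epsilon)^a$. Restrict the last integral in (17) to this ball.

If $\theta\ge\frac12$, take $k=0$ in (17), and apply (19) to $\mathcal T^n1$ with $(u_0,u_1)=(1-\theta,0)$.

If $\theta<\frac12$, take $k=\lfloor L(S(\frac12)-S(\theta))\rfloor$. Apply (19) to the two factors with $(u_0,u_1)=(\frac12,\theta)$ and $(\frac12,0)$ respectively.

In both cases,
$$-\log\pi(F_n)\le\ell(L)\big[S(1-\theta)+(y(u_0)+3\epsilon)^a-y(u_0)^a+o(1)\big].$$
Finally, $\ell(L)S(1-\theta)=\ell(n)S(1-\theta)^{1-a}=\ell(n)\Psi(\theta)$. Letting $\epsilon\to0$ completes the proof. ∎

## References

1. C. Andrieu and Y. F. Atchadé. On the efficiency of adaptive MCMC algorithms. *Electron. Commun. Probab.* 12 (2007).
2. T. Breiten, K. Kunisch and L. Pfeiffer. Control strategies for the Fokker–Planck equation. *ESAIM Control Optim. Calc. Var.* 24 (2018).
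3. M. Brešar and A. Mijatović. Subexponential lower bounds for $f$-ergodic Markov processes. arXiv:2403.14826.
4. M. Brešar, A. Mijatović and G. O. Roberts. Ergodic central limit theorem for subgeometric Markov chains. arXiv:2512.18255.
5. A. Brown and J. S. Rosenthal. Upper and lower bounds on the subgeometric convergence of adaptive Markov chain Monte Carlo. arXiv:2411.17084.
6. L. Defaveri, E. Barkai and D. A. Kessler. Stretched-exponential relaxation in weakly-confined Brownian systems through large deviation theory. arXiv:2309.13126.
7. R. Douc, G. Fort, E. Moulines and P. Soulier. Practical drift conditions for subgeometric rates of convergence. *Ann. Appl. Probab.* 14 (2004).
8. G. Fort and E. Moulines. V-subgeometric ergodicity for a Hastings–Metropolis algorithm. *Statist. Probab. Lett.* 49 (2000).
9. H. Haario, E. Saksman and J. Tamminen. An adaptive Metropolis algorithm. *Bernoulli* 7 (2001).
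10. M. Hairer. How hot can a heat bath get? *Comm. Math. Phys.* 292 (2009).
11. M. Hairer and J. C. Mattingly. Yet another look at Harris' ergodic theorem for Markov chains. In *Seminar on Stochastic Analysis, Random Fields and Applications VI*, Birkhäuser (2011).
12. M. Pavon and F. Ticozzi. On entropy production for controlled Markovian evolution. arXiv:math-ph/0702024.
13. G. O. Roberts and J. S. Rosenthal. Coupling and ergodicity of adaptive Markov chain Monte Carlo algorithms. *J. Appl. Probab.* 44 (2007).
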